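\documentclass[12pt]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TECSP}{\mathrm{TECSP}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\var}{var}

\title[Describing the two-edge-connected subgraph polytope]{Describing the two-edge-connected subgraph polytope up to a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bruckamp, Chimani and Juhnke asked for a linear description of $\TECSP(G)$, the convex hull of all $2$-edge-connected, not necessarily spanning, subgraphs of a graph $G$. We give a description that is correct for every graph up to an absolute constant factor in each coordinate. It consists of nonnegativity, their asymmetric cut inequalities and one further family, and it can be optimized over in polynomial time. We also show that connectivity two is the threshold for such a result. For $\lambda$-edge-connected subgraphs with any fixed $\lambda\ge3$, no tractable relaxation is correct even up to a factor $2^{\log^{1-\varepsilon}n}$, unless $\mathrm P=\mathrm{NP}$. The proof for $\lambda=2$ is constructive and applies to prize-collecting and cardinality problems.
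\end{abstract}

\maketitle

\section{Introduction}

A planner who wants a network to survive the failure of one connection often has to choose which sites to serve as well as which connections to build. The feasible solutions are then all $2$-edge-connected subgraphs of a graph $G=(V,E)$, spanning or not. Bruckamp, Chimani and Juhnke \cite{BCJ24} studied their convex hull
\[
\TECSP(G)\coloneqq\conv\{\chi^H\mid H\subseteq G\text{ is $2$-edge-connected}\}\subseteq\R^E .
\]
They showed that its lattice points are cut out by the box inequalities, the \emph{asymmetric cut inequalities}
\begin{equation}\label{asym}
x_e-x(\delta(S)\setminus\{e\})\le0\qquad(S\subseteq V,\ e\in\delta(S)),
\end{equation}
and the \emph{connectivity cut inequalities} $2x_{e_1}-x(\delta(S))+2x_{e_2}\le2$, where $e_1$ and $e_2$ lie on different sides of the cut. They found two further families of facets and asked for a complete description for arbitrary $G$.

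Exact descriptions have been given for special graphs. Cactus graphs are treated in \cite{BCJ23}. For the spanning and Steiner variants on series-parallel and Halin graphs, see \cite{Mah,BaM,BM}. Since optimizing over $\TECSP(G)$ is NP-hard, we cannot expect a tractable exact description for all graphs. We can still ask how much the unknown facets matter, as Goemans \cite{Goe} did for the traveling salesman problem. The polytope $\TECSP(G)$ is not monotone and the objective has coefficients of both signs, so we compare it with a relaxation coordinate by coordinate. We say that a polytope $Q\supseteq P$ \emph{describes $P$ up to the factor $C$} if for every $x\in Q$ there is a $z\in P$ with
\[
x_e/C\le z_e\le x_e\qquad\text{for all }e\in E .
\]

Let $\Q(G)$ be the set of all $x\in\R^E_{\ge0}$ that satisfy \eqref{asym} and the \emph{subpartition inequalities}
\begin{equation}\label{sub}
\sum_{j=1}^m\bigl(2x_{e_j}-x(\delta(S_j))\bigr)\le2 ,
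\end{equation}
where $S_1,\dots,S_m\subseteq V$ are pairwise disjoint and $e_j\in E(G[S_j])$. Our main result is the following.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that $\Q(G)$ describes $\TECSP(G)$ up to the factor $C$ for every graph $G$. Linear functions can be optimized over $\Q(G)$ in polynomial time. For rational $x\in\Q(G)$, a suitable $z$ can be computed in polynomial time as a convex combination of $2$-edge-connected subgraphs.
\end{theorem}

Thus every facet inequality of $\TECSP(G)$, known or not, follows from \eqref{asym}, \eqref{sub} and nonnegativity once its positive coefficients are divided by $C$. The inequalities of \cite{BCJ24} do not have this property for any factor $o(|V|)$. Our proof gives $C=10^{10}$, which we have not tried to optimize.

The same question can be asked for the convex hull of all $\lambda$-edge-connected subgraphs. The case $\lambda=1$ is the connected subgraph polytope of \cite{DKN}. We settle the question for every $\lambda$.

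\begin{theorem}\label{threshold}
For $\lambda\in\{1,2\}$, the $\lambda$-edge-connected subgraph polytopes are described up to a constant factor by relaxations that can be optimized over in polynomial time. For fixed $\lambda\ge3$ and $\varepsilon>0$, no such relaxations exist even for the factor $2^{\log^{1-\varepsilon}|V|}$, unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

The closest earlier results concern trees. The prize-collecting algorithm of Goemans and Williamson \cite{GW} and the arborescence packing theorem of Bang-Jensen, Frank and Jackson \cite{BFJ} turn a fractional network into a random rooted tree that contains each vertex with probability at least its fractional connectivity to the root. For connectivity two, the known method groups the vertices by their fractional values and rounds one group, losing a logarithmic factor \cite{CK,LNSS}. Chekuri and Korula \cite{CK} point out that the Lagrangian property behind the results for trees is not known in this setting. We obtain it in Section~\ref{computing}.

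The $k$-cardinality problem suggested in \cite{BCJ24} is also related. Finding a cheapest $\lambda$-edge-connected subgraph with at least $k$ vertices is the $(k,\lambda)$-subgraph problem of \cite{LNSS}. For $\lambda=2$, the ratio $O(\log|V|\log k)$ is obtained in \cite{CK,LNSS}; see \cite{Nut} for an overview. Our rounding gives a constant ratio for $\lambda=2$, and the proof of Theorem~\ref{threshold} rules out polylogarithmic ratios for every fixed $\lambda\ge3$. Constant ratios were recently found for directed $k$-tours \cite{Dir}. A tour may use an edge in both directions, so it need not be $2$-edge-connected, and we do not use that work.

\smallskip
\paragraph{\textbf{Organization}} Section~\ref{prelim} collects notation and tools. In Section~\ref{inequalities}, we discuss the subpartition inequalities and reduce Theorem~\ref{main} to a rounding theorem, which is proved in Section~\ref{rounding}. Section~\ref{other} proves Theorem~\ref{threshold}, Section~\ref{computing} contains the applications, and Section~\ref{conclusion} lists open questions.

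\section{Preliminaries}\label{prelim}

Graphs may have parallel edges but no loops, and two parallel edges form a cycle. We write 2EC for $2$-edge-connected. A single vertex is 2EC, so $\mathbf 0\in\TECSP(G)$. The set of edges with exactly one end in $S\subseteq V$ is $\delta(S)$. For \emph{costs} $c\in\R^E_{\ge0}$ and \emph{prizes} $\pi\in\R^V_{\ge0}$, we let $c(H)$ be the total cost of the edges of $H$ and $\pi(H)$ the total prize of its vertices.

\begin{observation}\label{glue}
The union of two 2EC subgraphs with a common vertex is 2EC. A graph that becomes 2EC after contracting some 2EC subgraphs, which may overlap, is itself 2EC.
\end{observation}

Indeed, every cut either splits one of the subgraphs or survives the contraction.

Let $G$ be 2EC. A \emph{link} between $p,q\in V$ is a cheapest 2EC subgraph containing both vertices, and $d(p,q)$ is its cost. A cheapest pair of edge-disjoint $p$--$q$ paths is a link, so links can be found in polynomial time. By Observation~\ref{glue}, $d$ satisfies the triangle inequality.

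\subsection{Cycles and rounding}

Let $\Cone(G)$ be the cone of all $x\in\R^E_{\ge0}$ satisfying \eqref{asym}. We use two theorems of Seymour.

\begin{theorem}[\cite{Sey79}]\label{sums}
The cone $\Cone(G)$ is generated by the incidence vectors of the cycles of $G$.
\end{theorem}

Since \eqref{asym} can be separated by minimum cut computations, a rational $x\in\Cone(G)$ can be decomposed into cycles in polynomial time \cite{GLS}. The second theorem is the $6$-flow theorem, in the following form.

\begin{theorem}[\cite{Sey81,You}]\label{six}
In polynomial time one can orient a 2EC graph $H$ and find a closed directed walk that traverses every edge at least once and at most five times. In particular, $H$ is covered by cycles of total cost at most $5c(H)$.
\end{theorem}

\begin{lemma}\label{jain}
Let $x\in\Cone(G)$ and $\kappa>0$. In polynomial time one can find vertex-disjoint 2EC subgraphs that cover $V$ and have total cost at most $4\,c\cdot x/\kappa$, such that any two vertices in different subgraphs are separated by a cut with $x(\delta(S))<\kappa$.
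\end{lemma}

\begin{proof}
Put $\bar x_e\coloneqq\min\{1,2x_e/\kappa\}$ and suppose that $x(\delta(S))\ge\kappa$. If $\bar x_e<1$ for all $e\in\delta(S)$, then $\bar x(\delta(S))\ge2$. If $\bar x_e=1$ for some $e\in\delta(S)$, then \eqref{asym} gives $x(\delta(S)\setminus\{e\})\ge\kappa/2$, and again $\bar x(\delta(S))\ge2$. Jain's theorem \cite{Jain} yields a subgraph of cost at most $2\,c\cdot\bar x$ with two edge-disjoint paths between any two vertices that no cut of $\bar x$-value less than $2$ separates. Delete its bridges and take the components.
\end{proof}

\subsection{Functions of small variation}

For $h\colon V\to\R$ and a subgraph $P$, let $\var_P(h)$ be the sum of $|h(a)-h(b)|$ over the edges $ab$ of $P$. The function $d(v,\cdot)$ can jump across a cheap edge, so we need a substitute for it. The function $\varphi$ and inequality \eqref{st} below come from the algorithm of Suurballe and Tarjan \cite{ST}.

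\begin{lemma}\label{bump}
Let $G$ be 2EC, $v\in V$ and $t>0$. There is a function $h\colon V\to[0,t]$ with $h(v)=t$ such that
\begin{enumerate}[(i)]
\item $h(p)>0$ implies $d(v,p)<2t$;
\item $\var_P(h)\le9c(P)+2t$ for every path $P$, and $\var_D(h)\le9c(D)$ for every cycle $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each edge by two opposite arcs. Let $\ell$ be the shortest path distance from $v$, and let $B$ be a shortest path arborescence. An arc $(u,p)$ of an edge $e$ has reduced cost $c_e+\ell(u)-\ell(p)\in[0,2c_e]$, which is zero on $B$. Let $\varphi(p)$ be the least reduced cost of two arc-disjoint $v$--$p$ paths, with $\varphi(v)=0$. Cancelling opposite arcs shows that $d(v,p)\le2\ell(p)+\varphi(p)$.

Let $(u,p)\notin B$ be an arc of $e$ with $p\ne v$, and let $w\ne p$ lie on the path between $u$ and $p$ in the tree $B$. We claim that
\begin{equation}\label{st}
\varphi(p)\le\varphi(w)+2c_e .
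\end{equation}
Take the union of $B$, the arc $(u,p)$ and two optimal paths to $w$. By Menger's theorem, it suffices to show that two of these arcs enter every set $X$ with $p\in X$ and $v\notin X$. This is clear if $w\in X$. If $u\notin X$, we have $(u,p)$ and an arc of $B$. If $u\in X$ and $w\notin X$, then $u$ and $p$ lie in different components of $B[X]$, and each component is entered by an arc of $B$. This proves \eqref{st}.

Fix a path or cycle $P$ and $s\ge0$, and put $W\coloneqq\{p\mid\varphi(p)>s\}$. An \emph{excursion} is a segment $p_0p_1\dots p_{m+1}$ of $P$ with $m\ge1$ whose inner vertices lie in $W$ and whose ends do not. Every excursion has an edge $e$ with an end $p$ such that
\begin{equation}\label{exc}
s<\varphi(p)\le s+2c_e .
\end{equation}
If the arc $(p_0,p_1)$ or $(p_{m+1},p_m)$ is not in $B$, this follows from \eqref{st} with $w=u$. Otherwise $p_1$ and $p_m$ are the roots of different components of $B[W]$. Then some edge of the excursion joins two components of $B[W]$. The tree path between its ends leaves $W$, so \eqref{st} applies again.

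Each pair $(e,p)$ satisfies \eqref{exc} for an interval of values $s$ of length $2c_e$. Hence the number of excursions, integrated over $s$, is at most $4c(P)$. The number of edges of $P$ in $\delta(W)$ is at most twice the number of excursions, plus two if $P$ is a path. Therefore $\var_P(\min\{\varphi,t\})\le8c(P)+2t$, and the term $2t$ is not needed for cycles. Since $\var_P(\ell)\le c(P)$, the function $h\coloneqq\max\{0,\,t-\ell-\min\{\varphi,t\}\}$ has the required properties.
\end{proof}

\section{The subpartition inequalities}\label{inequalities}

We begin with an example. Let $G$ be $3$-edge-connected, not complete, and contain $m$ vertex-disjoint triangles. Put $x_e=\frac12$ on the triangles and $x_e=0$ elsewhere. This point satisfies the box, asymmetric cut and connectivity cut inequalities. The other two families of \cite{BCJ24} add nothing here, because all coparallel classes are single edges and the odd star inequalities are defined for complete graphs only. Yet every $z\in\TECSP(G)$ with $z\le x$ is a convex combination of $\mathbf0$ and single triangles, so $z_e\le1/m$ on some triangle.

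For $m\ge3$, inequality \eqref{sub} for the vertex sets of the triangles cuts off this point. The subpartition inequalities are valid for $\TECSP(G)$: for a 2EC subgraph $H$, the $j$-th summand is positive only if $H\subseteq G[S_j]$, and this happens for at most one $j$. Taking $S_1=V$ gives $x_e\le1$.

\subsection{Fractional roots}

We call a triple $(x,\mu,y)\in\Cone(G)\times\R^V_{\ge0}\times\R^V_{\ge0}$ \emph{feasible} if
\begin{equation}\label{cut}
x(\delta(S))+2\mu(S)\ge2y_v\qquad\text{for all }v\in S\subseteq V .
\end{equation}
One can think of $\mu$ as a fractional choice of a root. The next proof is an uncrossing argument of Frank \cite{Fra}.

\begin{lemma}\label{roots}
Let $x\in\Cone(G)$, and let $y_v$ be the largest value of $x$ on an edge at $v$. Then $x\in\Q(G)$ if and only if $(x,\mu,y)$ is feasible for some $\mu$ with $\mu(V)\le1$.
\end{lemma}

\begin{proof}
Summing \eqref{cut} over $S_1,\dots,S_m$ gives \eqref{sub}. Conversely, let $x\in\Q(G)$ and put $b(S)\coloneqq\max_{v\in S}y_v-\frac12x(\delta(S))$ for $S\neq\emptyset$. If $b(S)>0$, then by \eqref{asym} an edge attaining the maximum lies in $G[S]$. Hence $\sum_jb(S_j)\le1$ for disjoint sets $S_j$.

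Choose a coordinatewise minimal $\mu\ge0$ with $\mu(S)\ge b(S)$ for all $S$, and call $S$ tight if equality holds. Cover the support of $\mu$ by tight sets of minimum total size. Suppose that two of them, $S$ and $S'$, intersect, and let $y$ attain its maxima on them at $v$ and $v'$. If $v$ or $v'$ lies in $S\cap S'$, then $b(S)+b(S')\le b(S\cap S')+b(S\cup S')$, so $S\cup S'$ is tight. Otherwise $b(S)+b(S')\le b(S\setminus S')+b(S'\setminus S)$, so both differences are tight and $\mu(S\cap S')=0$. Either case contradicts the choice of the cover. Thus the sets are disjoint, and $\mu(V)\le1$.
\end{proof}

Both \eqref{asym} and \eqref{cut} express the existence of flows. Therefore $\Q(G)$ is the projection of a linear program of polynomial size, in the variables $x$, $\mu$, $y$ and these flows.

\subsection{The description}

Theorem~\ref{main} rests on the following rounding theorem.

\begin{theorem}\label{core}
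Let $G$ be 2EC with rational costs $c\ge0$ and prizes $\pi\ge0$, and let $(x,\mu,y)$ be rational and feasible. In polynomial time one can find 2EC subgraphs $H_p\ni p$ for $p\in V$ such that $\pi(H_p)\ge c(H_p)$ and, with $C=10^{10}$,
\[
\pi\cdot y\le C\Bigl(c\cdot x+\sum_{p\in V}\mu_p\bigl(\pi(H_p)-c(H_p)\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
By convexity, it suffices to treat rational $x\in\Q(G)$. Take $\mu$ from Lemma~\ref{roots}. We may assume that $G$ is 2EC, since edges added with $x_e=0$ also get $z_e=0$. By Farkas' lemma, a suitable $z$ exists unless there are $a,c\in\R^E_{\ge0}$ and $\beta\in\R$ with
\begin{equation}\label{farkas}
a\cdot x/C-c\cdot x\ge\beta+1\quad\text{and}\quad(a-c)\cdot\chi^H\le\beta\ \text{ for all 2EC subgraphs }H .
\end{equation}
Given rational $a,c,\beta$ satisfying the first condition, we find an $H$ violating the second.

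Subdivide each edge $e$ by a vertex $v_e$ with prize $a_e$ and $y_{v_e}\coloneqq x_e$. Give both halves the value $x_e$ and the cost $c_e/2$. The old vertices keep their $\mu$-values and have $\pi=y=0$, and $\mu_{v_e}\coloneqq0$. This triple is feasible. Indeed, let $v_e\in S$. If $S$ contains no end of $e$, then $\delta(S)$ contains both halves of $e$. Otherwise \eqref{cut} follows from Lemma~\ref{roots} applied to $S\cap V$.

For an old vertex $p$, the subgraph $H_p$ of Theorem~\ref{core} is the subdivision of a 2EC subgraph of $G$. Since $\mu(V)\le1$, the best of these subgraphs $H$ satisfies $(a-c)\cdot\chi^H\ge a\cdot x/C-c\cdot x>\beta$. Hence \eqref{farkas} has no solution. As in \cite{CV}, the ellipsoid method with this separation routine produces polynomially many subgraphs for which \eqref{farkas} is already infeasible. A linear program over these subgraphs gives $z$.
\end{proof}

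\begin{remark}
The relaxation of \cite{BCJ24} is already good on the facets $x_{e_0}=1$. If such an $x$ satisfies the box, asymmetric cut and connectivity cut inequalities, then \eqref{cut} holds with $\mu$ the unit vector of an end of $e_0$. Hence $x\in\Q(G)$.
\end{remark}

\begin{remark}\label{ladder}
One cannot take $z$ to be a fixed multiple of $x$. Let $G$ be a ladder with $m$ squares, and let $x$ be $\frac18$ times the sum of their incidence vectors. A nonempty set that contains none of the four corners splits at least two squares, so it contributes at most $0$ to \eqref{sub}. Any other set contributes at most $\frac12$. Thus $x\in\Q(G)$. Every $z\in\TECSP(G)$ satisfies $2z(\text{rungs})-z(\text{rails})\le2$, so $\alpha x\le z\le\beta x$ forces $\beta\ge2\alpha-8/m$. In particular, Theorem~\ref{main} requires $C\ge2$.
\end{remark}

\section{Proof of the rounding theorem}\label{rounding}

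If $y$ is constant, Theorem~\ref{core} is close to Lemma~\ref{jain}. In general, rounding each value of $y$ separately would charge $c\cdot x$ once per value. We instead distribute the cost of every cycle of $x$ over the values of $y$, according to the prizes that can be collected near that cycle.

\subsection{Levels and transfers}

Scale $c$ and $\pi$ by a common factor so that they are integral. Round each positive $y_v$ down to a power of two, which loses a factor of at most $2$, and put $\pi_v\coloneqq0$ if $y_v=0$. A \emph{terminal} is a vertex of positive prize. Let $\theta_1<\dots<\theta_L$ be the values of $y$ on the terminals, and let the \emph{level} $T_i$ consist of the terminals with value $\theta_i$. We write $\pi_i$ for the prizes restricted to $T_i$, and $\pi_{<i}\coloneqq\pi_1+\dots+\pi_{i-1}$.

A \emph{transfer} is a 2EC subgraph $K$ together with a terminal $u\in V(K)\cap T_i$ such that $\pi_{<i}(K)>c(K)/100$.

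\begin{proposition}\label{prop}
In polynomial time one can find either a transfer or 2EC subgraphs $H_p\ni p$ with $\pi(H_p)\ge c(H_p)$ and
\[
\pi\cdot y\le2\cdot10^7\,c\cdot x+32\sum_{p\in V}\mu_p\bigl(\pi(H_p)-c(H_p)\bigr).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{core}]
Apply Proposition~\ref{prop} with the costs $200c$. If it returns the subgraphs $H_p$, we are done, since $2\cdot200\cdot2\cdot10^7\le C$.

Otherwise we have $K$ and $u\in V(K)\cap T_i$ with $\pi_{<i}(K)>2c(K)$. Define $\pi'$ by removing the prizes of the terminals of $K$ below level $i$ and adding $\pi_{<i}(K)-c(K)$ to the prize of $u$. These terminals have $y_v\le\theta_i/2$, so $\pi'\cdot y\ge\pi\cdot y$. The number of terminals decreases and the total prize does not increase, so we can recurse on $\pi'$.

Let $H$ be one of the subgraphs found for $\pi'$. If $u\notin V(H)$, then $\pi(H)\ge\pi'(H)$ and we keep $H$. If $u\in V(H)$, we replace it by $H\cup K$, which satisfies $\pi(H\cup K)-c(H\cup K)\ge\pi'(H)-c(H)$.
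\end{proof}

The rest of this section proves Proposition~\ref{prop}. For polynomially many explicitly constructed 2EC subgraphs $K$, we will use that
\begin{equation}\label{N}
\pi_{<i}(K)\le c(K)/100\qquad\text{if $K$ meets }T_i .
\end{equation}
The algorithm tests \eqref{N} each time and returns a transfer if it fails. We may therefore assume that it holds.

\subsection{Taut cycles}

For every pair of distinct vertices $p,q$, add two parallel edges of cost $d(p,q)$, called \emph{shortcuts}. In any 2EC subgraph we can replace each shortcut by a link. By Observation~\ref{glue}, this gives a 2EC subgraph of the original graph, with no vertex lost and no increase in cost. Hence $d$ is unchanged, and we may work in the enlarged graph.

A cycle is \emph{taut} if any two of its vertices $p,q$ are joined on the cycle by a path of cost at most $3d(p,q)$.

\begin{lemma}\label{taut}
In polynomial time one can find a family $\D$ of taut cycles with weights $\omega_D>0$ such that $\sum_D\omega_D\chi^D\ge x$ and $\sum_D\omega_Dc(D)\le2\,c\cdot x$.
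\end{lemma}

\begin{proof}
Decompose $x$ by Theorem~\ref{sums}, and consider one of the cycles. While it is not taut, choose an inclusion-wise minimal path $P$ on it whose ends $p,q$ satisfy $c(P)>3d(p,q)$. Split off the cycle formed by $P$ and a $p$--$q$ shortcut, and replace $P$ by a shortcut in the current cycle.

The cycle split off is taut by the minimality of $P$. It costs at most $\frac43c(P)$, while the current cycle becomes cheaper by at least $\frac23c(P)$. So the total cost at most doubles, and every edge stays in one of the cycles. Each step shortens the current cycle or replaces an original edge by a shortcut.
\end{proof}

Note that \eqref{cut} also holds for $\sum_D\omega_D\chi^D$ in place of $x$.

\subsection{Paid cycles}

We process the levels in increasing order. For level $i$, we maintain a function $f_i\colon V\to\mathbb Z_{\ge0}$ and 2EC subgraphs $H^i_p\ni p$ such that
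\begin{equation}\label{inv}
|f_i(p)-f_i(q)|\le d(p,q)\quad\text{and}\quad\pi_i(H^i_p)-c(H^i_p)\ge f_i(p)\qquad\text{for all }p,q\in V .
\end{equation}
Initially $f_i=0$ and $H_p^i=\{p\}$. These data are improved in Section~\ref{onelevel} and are then fixed before the next level starts.

They determine the following objects for each $D\in\D$. Scan the vertices $p$ of $D$ with $f_i(p)>0$ in order of nonincreasing $\pi_i(H^i_p)$. Call $p$ a \emph{sponsor} of $D$ if $H_p^i$ is vertex-disjoint from the subgraphs of all earlier sponsors. With $q$ ranging over the sponsors, put
\[
s_i(D)\coloneqq\sum_q\pi_i(H^i_q),\qquad K_i(D)\coloneqq D\cup\bigcup_qH^i_q .
\]
Then $K_i(D)$ is 2EC, $\pi_i(K_i(D))\ge s_i(D)$ and $c(K_i(D))\le c(D)+s_i(D)$.

We say that $D$ is \emph{paid at level $i$} if $i$ is the first level with $s_i(D)>c(D)$. It is \emph{open at level $i$} if it is not paid at any level $j\le i$. The share of the cost that we assign to level $i$ is
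\[
M_i\coloneqq\sum_{D\text{ paid at level }i}\omega_Dc(D)+\sum_{D\text{ open at level }i}\omega_Ds_i(D).
\]

\begin{lemma}\label{total}
After all levels are processed, $\sum_iM_i\le6\,c\cdot x$.
\end{lemma}

\begin{proof}
Fix $D\in\D$. Let $j$ be the last level at which $D$ is open and $s_j(D)>0$, if there is one, and put $\sigma\coloneqq\sum_{i<j}s_i(D)$. The 2EC subgraph $\bigcup_{i\le j}K_i(D)$ meets $T_j$. Its cost is at most $2c(D)+\sigma$, and its prize below level $j$ is at least $\sigma$. By \eqref{N}, we get $\sigma\le c(D)$. So the levels at which $D$ is open contribute at most $2\omega_Dc(D)$ in total, and the level at which it is paid contributes $\omega_Dc(D)$. Now apply Lemma~\ref{taut}.
\end{proof}

Cycles paid at earlier levels can be treated as free. Let $Z_i$ be the union of the subgraphs $K_j(D)$, where $D$ is paid at a level $j<i$. Each of these subgraphs $K$ satisfies
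\begin{equation}\label{rich}
c(K)<2\pi_{<i}(K).
\end{equation}
Let $c_i$ be zero on the edges of $Z_i$ and equal to $c$ elsewhere, and let $d_i$ be the distance defined by links for the costs $c_i$.

\begin{lemma}\label{free}
Let $H$ be a 2EC subgraph that meets $T_i$, and let $p\in V(H)$. In polynomial time one can find a 2EC subgraph that contains $p$ and $V(H)\cap T_i$ and has $c$-cost at most $10c_i(H)$. In particular, $d(v,p)\le10d_i(v,p)$ for all $v\in T_i$ and $p\in V$.
\end{lemma}

\begin{proof}
We first study a single component $X$ of $Z_i$.

\medskip\noindent\textbf{Claim}: There are a number $a_X>0$ and a 2EC subgraph $K_X$ such that $c(K_X)\le10a_X$, the vertices of $K_X\cap X$ have total $\pi_{<i}$-prize at least $a_X$, and $d(q,q')\le8a_X$ for all $q,q'\in V(X)$.

\medskip\noindent\textit{Proof.} Scan the subgraphs $K$ that form $X$ in order of nonincreasing $\pi_{<i}(K)$, and greedily select vertex-disjoint ones $K^1,K^2,\dots$. Put $a_j\coloneqq\pi_{<i}(K^j)$ and fix a center $q_j\in V(K^j)$. Every $K$ meets some $K^j$ with $a_j\ge\pi_{<i}(K)$. By \eqref{rich}, $K$ then lies in the $d$-ball of radius $4a_j$ around $q_j$.

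Take two vertices of $X$ at maximum distance. Since $X$ is connected, they are joined by a sequence of distinct such balls in which consecutive balls intersect. Let $a_X$ be the sum of the corresponding $a_j$. The distance is at most $8a_X$. Let $K_X$ consist of the corresponding $K^j$ and of links between consecutive centers. These cost at most $2a_X$ and $8a_X$, respectively. \hfill$\blacksquare$

\medskip
No terminal of $T_i$ lies in $X$, since linking it to $K_X$ would violate \eqref{N}. Assume that $H$ has an edge, as otherwise there is nothing to prove. Identify the vertices of $H$ that lie in the same component of $Z_i$, and delete loops. This gives a 2EC graph $\bar H$ with at least two vertices and cost at most $c_i(H)$. By Theorem~\ref{six}, it is covered by cycles of total cost at most $5c_i(H)$.

Call two of these cycles adjacent if they share a vertex. Take a breadth-first search tree in this adjacency graph, rooted at a cycle containing the image of $p$. For each terminal in $V(H)\cap T_i$, mark a cycle containing it. Keep only the paths from the root to the marked cycles, and partition the remaining tree into downward paths that end in leaves. Each such path $\Pi$ ends in a marked cycle and is an induced path of the adjacency graph. So every vertex of $\bar H$ lies on at most two cycles of $\Pi$.

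Let $J_\Pi$ consist of the edges of the cycles of $\Pi$ together with the following, for each component $X$ that these cycles visit. Add $K_X$, and link a vertex of $K_X\cap X$ to the at most four ends of these edges in $X$, and also to $p$ if $p\in V(X)$. This costs at most $50a_X$. By Observation~\ref{glue}, $J_\Pi$ is 2EC, and it meets $T_i$. Let $c(\Pi)$ be the total cost of the cycles of $\Pi$, and let $a$ be the sum of the $a_X$ involved. Then \eqref{N} gives $a\le(c(\Pi)+50a)/100$. Hence $50a\le c(\Pi)$ and $c(J_\Pi)\le2c(\Pi)$.

Adjacent cycles share either a vertex of $H$ or a subgraph $K_X$. So the union of all $J_\Pi$ is 2EC, and it is the required subgraph.
\end{proof}

\subsection{Processing one level}\label{onelevel}

Fix a level $i$. We write $f=f_i$ and $H_p=H_p^i$, and put $\gamma\coloneqq2200$ and $\kappa\coloneqq\theta_i/\gamma$.

Let $D$ be open at level $i$. For a sponsor $q$ of $D$, put $\rho_q\coloneqq\pi_i(H_q)$. Assign every vertex $p$ of $D$ with $f(p)>0$ to a sponsor $q$ such that $H_p$ meets $H_q$ and $\pi_i(H_p)\le\rho_q$. Then $d(p,q)\le c(H_p)+c(H_q)\le2\rho_q$. As $D$ is taut, $p$ is reached from $q$ along $D$ at cost at most $6\rho_q$. In each of the two directions, take the longest path from $q$ of cost at most $6\rho_q$ that ends in a vertex assigned to $q$, or the path $\{q\}$ if there is none. We call these two paths the \emph{segments} of $q$. They have the following properties.
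\begin{enumerate}[(a)]
\item The segments of $D$ cover all vertices of $D$ with $f>0$.
\item A nontrivial segment of $q$ is closed by a shortcut to a cycle of cost at most $8\rho_q$.
\item On the segments of $q$ we have $f\le9\rho_q$, by (b) and \eqref{inv}.
\end{enumerate}

Let $x'$ be the sum of all cycles $D$ paid at a level $j\le i$ and of the closed segments of all open cycles $D$, each taken with weight $\omega_D$. Then $x'$ is a sum of cycles, and $c_i\cdot x'\le16M_i$.

Apply Lemma~\ref{jain} to $x'$, $\kappa$ and $c_i$. For each resulting subgraph $U$ that meets $T_i$, choose a \emph{representative} $v_U\in V(U)\cap T_i$. Lemma~\ref{free} gives 2EC subgraphs $\hat U$ containing $V(U)\cap T_i$ with
\begin{equation}\label{forest}
\sum_Uc(\hat U)\le640\,\gamma M_i/\theta_i .
\end{equation}

Suppose that $\pi_i(\hat U)-c(\hat U)>2f(v_U)$ for some $U$. For every $p$ with $f(p)<\pi_i(\hat U)-c(\hat U)-d(p,v_U)$, raise $f(p)$ to this value, and let $H_p$ be $\hat U$ together with a link between $p$ and $v_U$. This preserves \eqref{inv}. We then recompute the sponsors and repeat the construction. Each repetition more than doubles an integer $f(v_U)$, and $f\le\pi(V)$. So after polynomially many repetitions there is no such $U$, and we have
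\begin{equation}\label{stop}
\pi(T_i)\le\sum_U\pi_i(\hat U)\le\sum_Uc(\hat U)+2\sum_Uf(v_U).
\end{equation}
It remains to bound the last sum.

\begin{lemma}\label{reps}
We have $\theta_i\sum_Uf(v_U)\le160\,\gamma M_i+16\,\mu\cdot f$.
\end{lemma}

\begin{proof}
For an integer $k\ge0$, let $R_k$ be the set of representatives with $2^k\le f(v)<2^{k+1}$. We consider only those $k$ with $R_k\ne\emptyset$. Put
\[
t_k\coloneqq2^k/40,\qquad V_k\coloneqq\{p\mid2^{k-1}<f(p)<2^{k+2}\}.
\]
For every $A\subseteq V$, summing a geometric series gives
\begin{equation}\label{geo}
\sum_{k:\,V_k\cap A\ne\emptyset}t_k\le\tfrac1{10}\max_{p\in A}f(p).
\end{equation}
For $v\in R_k$, let $h_v$ be the function of Lemma~\ref{bump} for $v$, $t_k$ and the costs $c_i$. If $h_v(p)>0$, then Lemma~\ref{free} gives $d(v,p)<20t_k=2^{k-1}$, and hence $p\in V_k$ by \eqref{inv}.

\medskip\noindent\textbf{Claim 1}: For $v\in R_k$ and $D\in\D$, we have $\var_D(h_v)\le(\gamma-2)t_k$.

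\medskip\noindent\textit{Proof.} We may assume that $h_v(q)>0$ for some vertex $q$ of $D$. Every vertex of $D$ with $h_v>0$ has distance less than $40t_k$ from $q$. Since $D$ is taut, all these vertices lie on two paths of cost at most $120t_k$ that leave $q$ in opposite directions. Outside these paths, $h_v$ changes on at most two edges. Lemma~\ref{bump} gives $\var_D(h_v)\le2(9\cdot120+2)t_k+2t_k=2166t_k$. \hfill$\blacksquare$

\medskip
Any two representatives are separated by a cut of $x'$-value less than $\kappa$. Starting from $V$, repeatedly split a part that contains two vertices of $R_k$ by such a cut. This gives a partition of $V$ into sets $S_v\ni v$, one for each $v\in R_k$. The set $F_k$ of edges between different parts satisfies
\begin{equation}\label{cross}
x'(F_k)\le\kappa|R_k| .
\end{equation}
Let $g_v$ equal $h_v$ on $S_v$ and zero elsewhere. Put $g^k\coloneqq\sum_{v\in R_k}g_v$ and $W_k(D)\coloneqq\sum_{v\in R_k}\var_D(g_v)$. Then $g^k\le t_k$, and $g^k$ vanishes outside $V_k$. An edge $ab$ contributes at most $g^k(a)+g^k(b)$ to $W_k(D)$.

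For $0\le s<t_k$, the set $\{p\mid g_v(p)>s\}$ contains the terminal $v$. We apply \eqref{cut} to these sets, integrate over $s$, and sum over $v$ and $k$. Using \eqref{geo} for the terms involving $\mu$, we obtain
\begin{equation}\label{int}
2\theta_i\sum_kt_k|R_k|\le\sum_{D\in\D}\omega_D\sum_kW_k(D)+\tfrac15\,\mu\cdot f .
\end{equation}

To bound $W_k(D)$, consider a path $P\subseteq D$ inside a single part $S_v$. Define its \emph{charge} as $\var_P(h_v)$ plus the values of $g^k$ at its two ends, where a one-vertex path has two equal ends. By Claim~1, the charge is at most $\gamma t_k$, and it is zero if $P$ avoids $V_k$.

\medskip\noindent\textbf{Claim 2}: If $D$ is paid at a level $j\le i$, then $\sum_kW_k(D)\le\gamma\sum_kt_k|E(D)\cap F_k|+\gamma c(D)$. The last term can be omitted if $j<i$.

\medskip\noindent\textit{Proof.} If $D$ has $m\ge1$ edges in $F_k$, deleting them leaves $m$ paths, and $W_k(D)$ is at most the sum of their charges. So $W_k(D)\le m\gamma t_k$.

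If $m=0$, then $D$ lies in one part, and $W_k(D)\le\min\{\gamma t_k,9c_i(D)\}$ by Claim~1 and Lemma~\ref{bump}. This is zero if $j<i$. Moreover, $W_k(D)=0$ unless $D$ meets $V_k$. The indices with $2^k\le c(D)$ contribute at most $\gamma c(D)/20$ in total. If $D$ meets $V_k$ and $V_{k'}$ with $c(D)<2^k<2^{k'}$, then \eqref{inv} gives $2^{k'-1}<2^{k+2}+c(D)<5\cdot2^k$, so $k'\le k+3$. Hence the remaining indices contribute at most $4\cdot9c(D)$. Finally, $\gamma/20+36\le\gamma$. \hfill$\blacksquare$

\medskip\noindent\textbf{Claim 3}: If $D$ is open at level $i$, then $\sum_kW_k(D)\le\gamma\sum_A\sum_kt_k|E(A)\cap F_k|+2\gamma s_i(D)$, where $A$ ranges over the segments of $D$.

\medskip\noindent\textit{Proof.} Delete the edges of $F_k$ from every segment. Then $W_k(D)$ is at most the total charge of the resulting paths. Indeed, if an edge of $D$ lies in none of these paths and one of its ends has $g^k>0$, then by (a) this vertex is an end of one of the paths.

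A segment $A$ yields $|E(A)\cap F_k|+1$ paths, and all have charge zero if $A$ avoids $V_k$. If $A$ belongs to the sponsor $q$, then (c) and \eqref{geo} show that the numbers $t_k$ with $V_k\cap V(A)\neq\emptyset$ sum to at most $\rho_q$. Each sponsor has two segments, and $\sum_q\rho_q=s_i(D)$. \hfill$\blacksquare$

\medskip
By Claims 2 and 3, the definition of $x'$, and \eqref{cross},
\[
\sum_{D\in\D}\omega_D\sum_kW_k(D)\le\gamma\sum_kt_k\,x'(F_k)+2\gamma M_i\le\theta_i\sum_kt_k|R_k|+2\gamma M_i .
\]
Together with \eqref{int}, this gives $\theta_i\sum_kt_k|R_k|\le2\gamma M_i+\frac15\mu\cdot f$. The lemma follows because $f(v)\le80t_k$ for $v\in R_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
By \eqref{forest}, \eqref{stop} and Lemma~\ref{reps}, every level satisfies
\[
\theta_i\pi(T_i)\le960\,\gamma M_i+32\,\mu\cdot f_i .
\]
Let $H_p$ be the union of $\{p\}$ and the subgraphs $H_p^i$ of all levels. It is 2EC, and $\pi(H_p)-c(H_p)\ge\sum_if_i(p)\ge0$ by \eqref{inv}. Now sum over the levels and apply Lemma~\ref{total}, noting that $960\cdot6\gamma\le2\cdot10^7$.
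\end{proof}

\section{Other connectivities}\label{other}

\subsection{Connected subgraphs}

The inequalities $x\ge0$ and $\sum_j(x_{e_j}-x(\delta(S_j)))\le1$, with $S_j$ and $e_j$ as in \eqref{sub}, are valid for the connected subgraph polytope. Let $G'$ arise from $G$ by doubling every edge. A vector $x$ satisfies these inequalities if and only if giving both copies of each edge $e$ the value $x_e$ yields a point of $\Q(G')$. Apply Theorem~\ref{main} to this point and merge parallel copies in the resulting subgraphs. This gives a point $z$ of the connected subgraph polytope with $x/C\le z\le2x$. The point $z/2$ shows that the inequalities describe that polytope up to the factor $2C$.

\subsection{Connectivity at least three}

For $\lambda\ge3$, a vertex of degree exactly $\lambda$ forces all of its edges into the subgraph, and this can be used to encode logical implications. Earlier hardness results concern the $(k,\lambda)$-subgraph problem with unbounded $\lambda$ \cite{LNSS} and constant ratios for smallest subgraphs of minimum degree at least $3$ \cite{APPSS}.

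\begin{theorem}\label{hard}
Fix $\lambda\ge3$ and $\varepsilon>0$. In simple graphs with $n$ vertices and costs in $\{0,1\}$, it is NP-hard to approximate within a factor $2^{\log^{1-\varepsilon}n}$ the minimum cost of
\begin{enumerate}[(i)]
\item a $\lambda$-edge-connected subgraph containing a given edge $e_0$;
\item a $\lambda$-edge-connected subgraph with at least $k$ vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a monotone Boolean formula of size $N$. Dinur and Safra \cite{DS} proved that, for every $\varepsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$ the least number of true variables in a satisfying assignment.

Call the gates and the variables \emph{nodes}. An OR gate $g$ with inputs $b_1,\dots,b_m$ gives the rule $g\Rightarrow b_1\vee\dots\vee b_m$. An AND gate gives the $m$ rules $g\Rightarrow b_j$. A set of nodes is \emph{closed} if it contains the output node and obeys all rules. The optimum is the least number of variables in a closed set.

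Take a clique $K_{\lambda+1}$, called the hub, a cycle $D_g$ for each node $g$, and a vertex for each rule. The vertex of the rule $g\Rightarrow b_1\vee\dots\vee b_m$ has $\lambda-2$ edges to the hub, one edge to $D_g$, and two edges to each $D_{b_j}$. Each edge from a rule vertex to a cycle has its own end on that cycle, called a \emph{port}. Make the cycles long enough that no two ports are adjacent and each cycle has at least three other vertices. Give each port $\lambda-3$ edges to the hub, and each other cycle vertex $\lambda-2$. Hub edges at the same vertex go to distinct vertices of the hub. One edge on the cycle of each variable has cost $1$, and all other edges have cost $0$. Let $e_0$ lie on the cycle of the output node.

Let $H\ni e_0$ be $\lambda$-edge-connected. All cycle vertices have degree exactly $\lambda$. So if $H$ meets $D_g$, it contains $D_g$ and all edges at $D_g$. It then contains the vertex of every rule $g\Rightarrow b_1\vee\dots\vee b_m$. This vertex has only $\lambda-1$ edges to the hub and to $D_g$, so $H$ meets some $D_{b_j}$. Thus the nodes whose cycles lie in $H$ form a closed set with $c(H)$ variables.

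Conversely, take a closed set. Let $H$ be the subgraph induced by the hub, the cycles of the nodes in the set, and the rule vertices adjacent to these cycles. Every such rule vertex has degree at least $\lambda$ in $H$. A cut that splits the hub has at least $\lambda$ edges, so consider a nonempty $S\subseteq V(H)$ that avoids the hub.

Suppose that $S$ contains a cycle vertex that is not a port. Then $\delta(S)$ has at least $2+(\lambda-2)$ edges if $S$ splits this cycle, and at least $3(\lambda-2)\ge\lambda$ edges otherwise. Now suppose that $S$ consists of ports and rule vertices. Each port contributes at least $\lambda-1$ edges to $\delta(S)$, and each rule vertex at least one. This suffices unless $S$ is a single port or consists only of rule vertices. In those cases $S$ is a stable set of vertices of degree at least $\lambda$. Hence $H$ is $\lambda$-edge-connected.

The graph has $O(N)$ vertices, so (i) follows. For (ii), lengthen the cycle of the output node until it contains more than half of all vertices, and let $k$ be its length.
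\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}]
It remains to treat $\lambda\ge3$. Suppose that $Q$ describes the $\lambda$-edge-connected subgraph polytope up to the factor $\alpha$. For $b>0$, maximize $b\,x_{e_0}-c\cdot x$ over $Q$. If some $\lambda$-edge-connected $H\ni e_0$ has $c(H)<b$, the maximum is positive. If the maximum is positive, the corresponding point $z$ satisfies $\alpha b\,z_{e_0}>c\cdot z$, so some such $H\ni e_0$ has $c(H)<\alpha b$. Optimizing over $Q$ therefore approximates problem (i) of Theorem~\ref{hard} within $O(\alpha)$. This proves the claim, since $\varepsilon$ is arbitrary.
\end{proof}

\section{Computing 2-edge-connected subgraphs}\label{computing}

We may assume that $G$ is 2EC, as its $2$-edge-connected components can be treated separately. Fix a root $r$, let $\mathbf1_r$ be its unit vector, and put $C'\coloneqq2C+4$. Every 2EC subgraph containing $r$ gives a feasible triple $(x,\mathbf1_r,y)$ through the incidence vectors of its edges and vertices.

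\begin{corollary}\label{lmp}
Let $(x,\mathbf1_r,y)$ be rational and feasible. In polynomial time one can compute a distribution on 2EC subgraphs $H\ni r$ with $\Pr[v\in V(H)]\ge y_v$ for all $v$ and $\mathbb E\,c(H)\le C'\,c\cdot x$.
\end{corollary}

\begin{proof}
The duality argument in the proof of Theorem~\ref{main}, applied with prizes on the vertices, gives a distribution with $\Pr[v\in V(H)]\ge y_v/C$ and $\Pr[e\in E(H)]\le x_e$. The union of $2C$ independent samples contains $v$ with probability at least $1-e^{-2y_v}$, which is at least $y_v$ if $y_v\le\frac12$. By Lemma~\ref{jain} with $\kappa=1$, a further 2EC subgraph of cost at most $4\,c\cdot x$ contains $r$ and all $v$ with $y_v\ge\frac12$. The support has polynomial size because $C$ is constant.
\end{proof}

Apply this to an optimal solution of the relaxation of the prize-collecting problem, which minimizes $c(H)+\pi(V\setminus V(H))$. Some subgraph in the support satisfies $c(H)+C'\pi(V\setminus V(H))\le C'\,\mathrm{OPT}$. This is the Lagrangian property mentioned in the introduction. It combines with the Lagrangian method for $k$-trees \cite{CRW} and with the use of $6$-flows for pruning \cite{LNSS} as follows.

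\begin{corollary}
There is a polynomial-time constant-factor approximation for finding a cheapest 2EC subgraph $H$ with $\pi(H)\ge k$.
\end{corollary}

\begin{proof}
Guess a vertex $r$ of an optimal solution and the largest distance $\Delta\le\mathrm{OPT}$ from $r$ to its vertices. Remove the prizes of all vertices farther from $r$. Minimize $c\cdot x$ over the feasible triples $(x,\mathbf1_r,y)$ with $\pi\cdot y\ge k$, and apply Corollary~\ref{lmp}. Passing to a basic solution, we get subgraphs $H_1,H_2$ with $\pi(H_1)\le\pi(H_2)$ and probabilities $1-\alpha$ and $\alpha$, of expected prize at least $k$ and expected cost at most $C'\,\mathrm{OPT}$. If $\alpha\ge\frac12$, return $H_2$. Otherwise $c(H_1)\le2C'\,\mathrm{OPT}$, and we may assume that $q\coloneqq k-\pi(H_1)>0$.

Remove the prizes of $V(H_1)$. Then $H_2$ still has prize at least $q/\alpha$. If one vertex has prize at least $q$, link it to $r$ and add $H_1$. Otherwise take the closed walk of Theorem~\ref{six} in $H_2$, and credit each prize at its first visit. Cutting the walk greedily gives at least $1/(3\alpha)$ disjoint subwalks with credit in $[q,2q)$, each beginning and ending at a vertex of positive prize. The cheapest one costs at most $15\alpha\,c(H_2)\le15C'\,\mathrm{OPT}$.

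Link both ends of this subwalk to $r$, and add $H_1$. Contracting the links turns the subwalk into a closed directed walk in an oriented graph, so the result is 2EC by Observation~\ref{glue}. It has prize at least $k$ and cost at most $(17C'+2)\mathrm{OPT}$.
\end{proof}

Placing unit prizes on subdivision vertices covers the version with at least $k\ge2$ edges.

\section{Conclusion}\label{conclusion}

Two families of inequalities determine the $2$-edge-connected subgraph polytope of every graph up to a constant factor in each coordinate. Unless $\mathrm P=\mathrm{NP}$, nothing comparable holds for any higher edge-connectivity. This is not an exact facet description, and our constant is far too large for practical use. Remark~\ref{ladder} gives a lower bound of $2$.

\begin{question}
What is the smallest constant $C$ for which Theorem~\ref{main} holds?
\end{question}

The proof of Theorem~\ref{hard} uses that every vertex of the subgraph must have degree at least $\lambda$. It does not apply if only the vertices whose prizes are collected must be highly connected.

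\begin{question}
For fixed $\lambda\ge3$, how well can one approximate a cheapest subgraph in which at least $k$ vertices are pairwise joined by $\lambda$ edge-disjoint paths?
\end{question}

\end{document}
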